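# A short proof of the section theorem of Xu and Liu

Claude

*Autonomous unpublished manuscript*

**Abstract.** The section theorem of Xu and Liu concerns a real function $f(x,y)$ that is continuous in $x$ on a compact space and upper semicontinuous in $y$, and whose level sets satisfy two connectedness conditions. We prove it by a direct induction whose step is one set identity, obtained by cutting along the boundary of a single level set. No $W$-space, interval or other substitute for a line segment is constructed.

*Mathematics Subject Classification:* 49J35, 54D05.
*Key words and phrases:* connected set, boundary, level set, section theorem, minimax theorem.

## 1. Introduction

Wu [1] observed that connectedness can take the place of convexity in minimax theory. The level set method of Joó [2] makes this idea into an elementary technique. It was extended to interval spaces by Stachó [3], put in an abstract form by Simons [4], and simplified by Frenk and Kassay [5]. Xu and Liu [6], generalizing a theorem of Joó [7], used it to prove a section theorem for functions whose level sets have connected intersections. The closest earlier results are the minimax theorem of König [8] and the intersection theorems of Kindler [9], which have hypotheses of the same kind.

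The proofs of such results that are known to me work with two points. One supposes that the level sets belonging to two points $u,v$ are disjoint, joins $u$ to $v$ by a connected set, and reaches a contradiction by following the level sets along that set. The proof below works with one point $u$ and joins nothing. Its inductive step is the identity (2.2), which involves only the inside, the outside and the boundary of the level set of $u$.

The general plan, an induction using connectedness and then an appeal to compactness, belongs to the works just cited. Cutting along a separating set also recalls the hyperplane section used to prove Klee's intersection theorem [10]. The contribution of this note is the use of (2.2), which I have not met in the literature. No result of the cited papers is needed.

We use the following terminology.

**Definition.** A subset of a topological space is *connected* if it is not the union of two disjoint, nonempty, relatively closed sets. In particular, the empty set is connected. The *boundary* $\partial U$ of a set $U$ consists of the points all of whose neighbourhoods meet both $U$ and its complement.

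**Definition.** A real function $g$ on a topological space is *upper semicontinuous* if $\{g\ge c\}$ is closed for every real $c$.

## 2. The section theorem

Let $X$ and $Y$ be nonempty topological spaces and let $f:X\times Y\to\mathbb R$. In the notation of [6], put

$$H_y^c=\{x\in X: f(x,y)<c\},\qquad B_c^x=\{y\in Y: f(x,y)\ge c\},$$

$$c_0=\inf\{c\in(-\infty,+\infty]: H_y^c\neq\emptyset\ \text{ for all } y\in Y\}.$$

As in [6], we assume throughout that $c_0<+\infty$. The sets $H_y^c$ increase with $c$, so they are all nonempty when $c>c_0$.

**Theorem 2.1** (Xu and Liu [6, Theorem 2.1]). *Suppose that $X$ is compact and that*

(i) *every intersection of sets from $\{B_c^x: c\in\mathbb R,\ x\in X\}$ is connected;*

(ii) *$f(\cdot,y)$ is continuous for each $y\in Y$;*

(iii) *$f(x,\cdot)$ is upper semicontinuous for each $x\in X$;*

(iv) *$\bigcap_{y\in A}H_y^c$ is connected for each nonempty finite $A\subset Y$ and each real $c>c_0$.*

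*Then some $x_0\in X$ satisfies, for every real $c>c_0$,*

$$\{x_0\}\times Y\subset\{(x,y)\in X\times Y: f(x,y)\le c\}.$$

In (i) we count $Y$ as the intersection of the empty family. This adds no assumption, since for fixed $x$ the connected sets $B_c^x$ form a chain with union $Y$.

*Proof.* Fix a real $c>c_0$ and write $H_y=H_y^c$. These sets are nonempty, and they are open by (ii). For any $S\subset X$, the set

$$B(S):=\{y\in Y: S\cap H_y=\emptyset\}=\bigcap_{x\in S}B_c^x \tag{2.1}$$

is connected by (i) and closed by (iii).

We show by induction on $n$ that $B(K)=\emptyset$ whenever $K=H_{y_1}\cap\dots\cap H_{y_n}$. For $n=0$ we have $K=X$, and the assertion is that no $H_y$ is empty.

Suppose that $B(K)=\emptyset$ for such a $K$, and let $u\in Y$. For each $y\in Y$ the set $K\cap H_y$ is open, and it is connected by (iv). Hence it misses $\partial H_u$ if and only if it lies entirely outside or entirely inside $H_u$: openness gives "if" and connectedness gives "only if". In the notation (2.1), this reads

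$$B(K\cap\partial H_u)=B(K\cap H_u)\cup B(K\setminus H_u). \tag{2.2}$$

The left side is connected. The two sets on the right are closed, their intersection is $B(K)=\emptyset$, and the second contains $u$. So the first is empty, which completes the induction.

Since $B(K)=\emptyset$ means that $K$ meets every $H_y$, any finitely many of the sets $H_y^c$ with the same $c>c_0$ have a common point. The closed sets $\{x: f(x,y)\le c\}$, with $y\in Y$ and $c>c_0$, therefore have the finite intersection property (use the least of the finitely many levels). As $X$ is compact, they have a common point $x_0$. $\square$

**Remark.** In [6] the spaces are Hausdorff and the level $c>c_0$ is fixed before $x_0$ is chosen. The statement above contains that one. It also gives $f(x_0,y)\le c_0$ for all $y\in Y$.

**Remark.** To see what has been saved, consider the two-point argument. It assumes that $K\cap H_u\cap H_v=\emptyset$, and then has to

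1) produce a connected set $C$ containing $u$ and $v$;

2) prove that $H_y\subset H_u\cup H_v$ for all $y\in C$;

3) split $C$ into two parts, according as $K\cap H_y$ lies in $H_u$ or in $H_v$;

4) prove that both parts are closed, by converting each inclusion into a disjointness condition.

In [6], steps 1 and 2 are Claims 1 and 2, and steps 3 and 4 make up Claim 3. The first two steps can be merged by taking $C=B(X\setminus(H_u\cup H_v))$, but the second point and the last two steps then remain. In the proof above only step 3 has a counterpart, namely (2.2). All three sets in that identity are of the form (2.1), so their connectedness and closedness are just hypotheses (i) and (iii).

This step-by-step comparison refers to the text of [6]. My description of the other earlier proofs is from memory and has not been rechecked against their full texts.

## 3. Some consequences

For completeness we derive the applications given in [6, Section 3]. In this section the hypotheses of Theorem 2.1 are in force, and $x_0$ is the point it provides. Thus

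$$f(x_0,y)\le c_0\qquad\text{for all } y\in Y. \tag{3.1}$$

### I) Fixed points

**Corollary 3.1.** *If, in addition, $X=Y$ and $c\ge c_0$, then the multivalued mapping $F(y)=\{x\in X: f(x,y)\le c\}$ has a fixed point.*

*Proof.* Taking $y=x_0$ in (3.1) gives $x_0\in F(x_0)$. $\square$

### II) Minimax relations

**Corollary 3.2.** *Under the hypotheses of Theorem 2.1,*

$$\min_{x\in X}\sup_{y\in Y}f(x,y)=\sup_{y\in Y}\min_{x\in X}f(x,y).$$

*If $Y$ is compact, then $f$ has a saddle point. If $X=Y$, then $\sup_y f(x_0,y)\le\sup_y f(y,y)$.*

*Proof.* Put $m(y)=\min_x f(x,y)$. The set $H_y^c$ is nonempty exactly when $c>m(y)$, so $c_0=\sup_y m(y)$. Hence $\sup_y f(x,y)\ge c_0$ for every $x$, and by (3.1) equality holds at $x_0$. This is the minimax equality.

The function $m$ is an infimum of upper semicontinuous functions, so it is upper semicontinuous. If $Y$ is compact, $m$ attains its supremum $c_0$ at some $y_0$. Then $f(x_0,y)\le c_0\le f(x,y_0)$ for all $x$ and $y$, so $(x_0,y_0)$ is a saddle point.

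If $X=Y$, then $m(y)\le f(y,y)$ for all $y$, and the last assertion follows from (3.1). $\square$
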